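\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{The Workflow Satisfiability Problem in Time $2^{o(k\log k)}$ for Finite Attributable Languages, with a Conditional Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Workflow Satisfiability Problem (WSP), $k$ steps have to be given to authorized users so that a set of constraints is respected. For user-independent constraints this takes time $O^*(2^{k\log k})$, which Gutin and Wahlstr\"om (2016) proved optimal under the Strong Exponential Time Hypothesis. The refutation of the Exponential Time Hypothesis in 2026 reopens the question of which constraints need this much time. We call a user-independent constraint language \emph{attributable} if, roughly speaking, every minimal violation can be blamed on a single user. Using a recent algorithm of Gaspers as a black box, we solve the WSP over every finite attributable language in deterministic time $O^*(2^{O(k(\log k)^{1-\varepsilon})})$, where $\varepsilon>0$ depends only on the arity. For every other finite user-independent language, we show that running time $O^*(2^{o(k\log k)})$ would give a randomized $2^{o(N\log N)}$-time algorithm for a member of an explicit family of dense constraint satisfaction problems with $N$ variables. If the arity is at most eight, it would give a randomized $2^{o(k\log k)}$-time algorithm for $k\times k$ \textsc{Clique}.
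\end{abstract}

\section{Introduction}

The Workflow Satisfiability Problem (WSP) comes from access control. It asks whether the $k$ steps of a business process can be distributed among $n$ users in accordance with an authorization policy and a set of business rules. Following Wang and Li~\cite{WL}, one takes $k$ as the parameter. The problem can be solved in time $O^*(2^k)$ for \emph{regular} constraints~\cite{CGY} and in time $O^*(2^{k\log k})$ for the much larger class of \emph{user-independent} constraints~\cite{CCGGJ}.\footnote{Logarithms are binary, and $O^*$ suppresses factors polynomial in the input size.} The second bound was regarded as final. The Exponential Time Hypothesis (ETH) excludes running time $O^*(2^{o(k\log k)})$~\cite{CCGGJ}, and Gutin and Wahlstr\"om~\cite{GW} showed that the Strong ETH excludes even a smaller constant in the exponent. Both hypotheses were refuted in 2026 (see~\cite{Gaspers}). In this paper, we give a combinatorial condition on a finite set of constraint types under which the WSP can be solved in time $O^*(2^{o(k\log k)})$. We also show that, whenever the condition fails, the WSP encodes a dense constraint satisfaction problem (CSP) for which we know of no such algorithm.

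The rest of this section defines the problem and the condition, reviews earlier work and describes our results. The algorithm is given in Section~\ref{sec:upper} and the reductions in Section~\ref{sec:lower}.

\paragraph{\bf WSP.} An instance $W$ consists of a set $S$ of $k$ \emph{steps}, a set $U$ of $n$ \emph{users}, an \emph{authorization list} $A(s)\subseteq U$ for each step $s$, and a set of \emph{constraints}. A constraint has a \emph{scope} $X\subseteq S$ and specifies which maps $X\to U$ satisfy it. A \emph{plan} $\pi\colon S\to U$ is \emph{authorized} if $\pi(s)\in A(s)$ for all $s$, and \emph{valid} if it also satisfies all constraints. We have to decide whether a valid plan exists.

The \emph{pattern} of a map defined on $S$ is the partition of $S$ into its nonempty fibres, called \emph{blocks}. A pattern is \emph{valid} if it is the pattern of a valid plan. For partitions $P,Q$ we write $|P|$ for the number of blocks, $P\le Q$ if $P$ refines $Q$, and $P\vee Q$ for the finest common coarsening. A partition is \emph{discrete} if all its blocks are singletons. For a set $Y$ of steps, $Q[Y]$ is the partition obtained from $Q$ by moving each step outside $Y$ to a block of its own. One may think of these steps as being handed to fresh users.

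\paragraph{\bf WSP Constraints.} A constraint is \emph{user-independent} if its satisfaction depends only on the pattern on its scope. It is then given by a set of \emph{eligible} partitions of the scope, and we may speak of a partition of $S$ satisfying or violating it. The constraint is \emph{regular} if a partition is eligible whenever each of its blocks is an \emph{eligible block}, that is, a block of some eligible partition.

As in~\cite{GKW}, a \emph{language} $\Gamma$ is a set of relations, here always user-independent. A \emph{constraint over $\Gamma$} applies one of these relations to a tuple of steps, with repetitions allowed. We write WSP($\Gamma$) for the WSP with such constraints and arbitrary authorizations. Throughout, $\Gamma$ is fixed and finite, $r$ is its largest arity, and hidden constants may depend on $\Gamma$.

Consider a constraint over $\Gamma$ with scope $X$. An \emph{obstruction of order $t\ge2$} consists of an ineligible partition $Q$ of $X$ and pairwise disjoint nonempty sets $E_1,\dots,E_t\subseteq X$ such that
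\begin{itemize}
\item $Q[X\setminus\bigcup_{j\in J}E_j]$ is eligible for every nonempty $J\subseteq[t]=\{1,\dots,t\}$, and
\item no block of $Q$ meets all of $E_1,\dots,E_t$.
\end{itemize}
Thus the violation can be repaired by handing over any nonempty selection of the sets $E_j$, and yet no user is involved in all of them. We call $\Gamma$ \emph{attributable} if no constraint over $\Gamma$ has an obstruction. The following constraints, and their conjunctions, have no obstruction.
\begin{itemize}
\item Regular constraints. In an obstruction, each block of $Q$ misses some $E_j$ and so is an eligible block.
\item Rules of the form ``if one user performs all of $T$, then at least one of the following equalities holds''. Here every $E_j$ has to meet the block containing $T$. Conjunctions of such rules express all constraints ``at most $\ell$ users perform $X$''. Another example is \emph{conditional binding of duty}, $(s_1=s_2\Rightarrow s_3=s_4)$, where $s=s'$ means that $s$ and $s'$ have the same user.
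\item Equations $\sum_{B\in Q}g(B)=\theta$ in an abelian group, such as ``$T$ and $T'$ are performed by equally many users''. We may normalize $g$ to vanish on sets of size at most one. Since each block misses some $E_j$, the alternating sum of the left-hand side over all $J\subseteq[t]$ is then zero, which forces $Q$ to be eligible.
\end{itemize}
On the other hand, the constraint $\neg(s_1=s_2\wedge s_3=s_4)$ used in~\cite{GW} has an obstruction of order two, with $Q=\{\{s_1,s_2\},\{s_3,s_4\}\}$, $E_1=\{s_1\}$ and $E_2=\{s_3\}$. So does ``at least three users perform $s_1,\dots,s_4$''.

\paragraph{\bf FPT Algorithms for the WSP.} The algorithms for user-independent constraints in~\cite{CCGGJ,KPGG} search through patterns, of which there are $2^{(1-o(1))k\log k}$. Gutin {\em et al.}~\cite{GKW} classified the finite regular languages with respect to kernelization. Jonsson and Lagerkvist~\cite{JL} gave single-exponential algorithms for all finite equality languages. Their setting corresponds to an unlimited supply of users who are authorized for everything.

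Subexponential algorithms for 3-SAT were announced in October 2026 in preprints by OpenAI and Anthropic. We use the following generalization, due to Gaspers~\cite{Gaspers}, whose paper also gives an account of those preprints. The \emph{width} of a CSP constraint is the sum of the logarithms of the domain sizes of its variables.

\begin{theorem}[{\cite[Theorem 27]{Gaspers}}]\label{thm:csp}
Consider a CSP whose constraints take values in a commutative ring and have widths at most $\omega$ summing to $L$. The sum, over all assignments, of the product of the constraint values can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/\omega)})}$ operations. A ring operation and an oracle evaluation of a constraint each count as one operation.
\end{theorem}

Reductions to the new algorithms have already sped up several problems with single-exponential running times~\cite{KKN,KPSXZ}. Theorem~\ref{thm:csp} does not apply directly to WSP($\Gamma$), because an instance may have $\Theta(k^r)$ constraints. The same difficulty arises for $k\times k$ \textsc{Clique}~\cite{LMS}, which asks for a clique with one vertex from each row in a graph on $[k]\times[k]$. We know of no $2^{o(k\log k)}$-time algorithm for this problem; see~\cite{Molter} for a recent discussion.

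\paragraph{\bf Our Results.} Theorem~\ref{thm:upper} solves WSP($\Gamma$) in time $O^*(2^{O(k(\log k)^{1-\varepsilon})})$, with $\varepsilon=\Omega(r^{-3})$, for every finite attributable language $\Gamma$. There is no restriction on the number of constraints, the number of users or the authorizations. Some superlinear exponent is to be expected: by Proposition~\ref{prop:sat}, running time $O^*(2^{o(k\sqrt{\log k})})$ for conditional binding of duty would improve on Theorem~\ref{thm:csp} for 3-SAT, if randomization is allowed.

For the converse we define \textsc{$t$-Grid CSP}. Its variables are the $N=th^{t-1}$ axis-parallel lines of the grid $[h]^t$. Their domain is $[d]$, where $d=h$ if $t=2$ and $d=\lfloor\sqrt h\rfloor$ if $t\ge3$. Every point of the grid has a list of forbidden value tuples for the $t$ variables through it. Exhaustive search takes time $2^{\Theta(N\log N)}$. Note that $h\times h$ \textsc{Clique} is a special case of \textsc{2-Grid CSP}, with equality constraints on the diagonal and adjacency constraints elsewhere.

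Theorem~\ref{thm:lower} reduces \textsc{$t$-Grid CSP} to WSP($\Gamma$) with $O(N)$ steps, where $t$ is the least order of an obstruction, and shows that $t=2$ if $r\le8$. Suppose that $k\times k$ \textsc{Clique} has no randomized $2^{o(k\log k)}$-time algorithm. Then, for $r\le 8$, WSP($\Gamma$) is solvable in time $O^*(2^{o(k\log k)})$ if and only if $\Gamma$ is attributable. The same equivalence holds for all finite languages if no \textsc{$t$-Grid CSP} has a randomized $2^{o(N\log N)}$-time algorithm. For $t\ge3$ this assumption is new, and we have not been able to derive it from the one on $k\times k$ \textsc{Clique}.

Several ingredients come from elsewhere. Branching on the merges that repair a violated constraint is the natural algorithm for equality constraints (cf.~\cite{JL}), and Lemma~\ref{lem:sparse} is in the spirit of the sparsification lemma~\cite{IPZ}. We handle users by colour coding~\cite{AYZ,NSS}. Condition $(\star)$ of Section~\ref{sec:lower} is an analogue for partitions of one half of Marx's weak separability~\cite{Marx}. The contrast between implications and negated conjunctions also governs the Boolean classification of K\"unnemann and Marx~\cite{KM}. The use of fixed steps as constants is taken from~\cite{GW}.

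\section{Upper Bound}\label{sec:upper}

We first guess those equalities of a valid pattern that have many consequences. We then show that the remaining dependencies between steps are captured by a graph of small degree. A coarse description of this graph is cheap to guess, and for an attributable language it lets us replace all constraints by a few constraints with little overlap. Attributability is used only in this last step.

Let $\alpha\ge1$ and let $q\le k$ be a positive integer; both will be chosen later. For a partition $P$ of $S$, the \emph{contracted} instance $W/P$ has the blocks of $P$ as its steps. The list of a block is the intersection of the lists of its members, and in the constraints each step is replaced by its block. This is again an instance of WSP($\Gamma$). Its valid patterns correspond to the valid patterns $\Pi\ge P$ of $W$, and we denote them by $\Pi/P$. We keep the letter $k$ for the original number of steps.

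Call a valid pattern $\Pi$ \emph{stable} if for every set $Y$ of steps there is a set $F(Y)$ of at most $2\alpha|Y|$ steps with the following property: whenever $\Pi[Y]$ violates a constraint with scope $X$, the set $F(Y)$ meets $X\setminus Y$.

\begin{lemma}\label{lem:contract}
In time $O^*(2^{O(k)}q^kk^{2k/\alpha})$ one can compute a list of partitions of $S$ with the following property. For every valid pattern $\Pi$, the list contains some $P\le\Pi$ such that $\Pi/P$ is stable in $W/P$ and has no block of size more than $k/q$.
\end{lemma}
\begin{proof}
Fix $\Pi$. Suppose that a partition $K\le\Pi$ violates some constraint, and take the first such constraint. As $\Pi$ satisfies it, two steps of its scope are together in $\Pi$ but not in $K$. A \emph{forced merge} unites the blocks of the first such pair. To \emph{close} $K$ means to perform forced merges until no constraint is violated. The result still refines $\Pi$.

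Initially, let $P$ consist of the blocks of $\Pi$ of size more than $k/q$, with all other steps as singletons. Suppose that there is a possibly empty set $Y$ of steps of $W/P$ such that closing $(\Pi/P)[Y]$ takes more than $\alpha|Y|$ forced merges. Then we pass from $P$ to $(\Pi/P)[Y]$ by at most $|Y|$ \emph{free merges}, close this partition, and take the result as the new $P$. We repeat this for as long as possible.

There are fewer than $k$ merges in total, so at most $k/\alpha$ of them are free. There are at most $q^k$ possibilities for the initial partition. Given the current partition, and without knowing $\Pi$, there are at most $r^2$ possibilities for a forced merge and at most $k^2$ for a free one. Hence the final $P$ is among at most $k\,q^k(r^2+1)^kk^{2k/\alpha}$ partitions, which we can enumerate.

The blocks of $\Pi/P$ are small because every large block has become a single step. To see stability, let $Y$ be a set of steps of $W/P$ and let $K$ be obtained by closing $(\Pi/P)[Y]$. This takes at most $\alpha|Y|$ merges. Thus the set $F(Y)$ of steps outside $Y$ that are not singletons in $K$ has size at most $2\alpha|Y|$. If $(\Pi/P)[Y]$ violates a constraint, then two steps of its scope are together in $K$ but not in $(\Pi/P)[Y]$. Since $K\le\Pi/P$, one of them is outside $Y$, and so it belongs to $F(Y)$.
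\end{proof}

The next lemma turns stability into sparsity.

\begin{lemma}\label{lem:sparse}
Let $\Pi$ be a stable valid pattern of an instance with at most $k$ steps, let $H$ be a set of steps, and let $0<\delta<1$. There are a set $H'\supseteq H$ with $|H'|\le5r\alpha(|H|+\delta k)$ and a graph $G$ on the steps, of maximum degree at most $4r\delta^{-r-3}$, such that the following holds. If a constraint has scope $X$ with $X\cap H'=X\cap H$, and $Y$ is a union of components of the subgraph of $G$ induced by $X\setminus H$, then $\Pi[H\cup Y]$ satisfies the constraint.
\end{lemma}
\begin{proof}
A \emph{violation} is a pair $(Y,Z)$ of disjoint sets such that $Y\cup Z=X\setminus H$, where $X$ is the scope of a constraint violated by $\Pi[H\cup Y]$. We have $Z\neq\emptyset$ because $\Pi$ is valid. Put $D=\lceil\delta^{-r-2}\rceil$. Let $\mathcal M$ be an inclusion-maximal family of violations with $Y\ne\emptyset$ such that
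\begin{itemize}
\item[(a)] the sets $Y\times Z$ are pairwise disjoint, and
\item[(b)] each step lies in the second coordinate of at most $D$ members of $\mathcal M$.
\end{itemize}
Let $T$ be the set of steps for which (b) holds with equality. Then $|\mathcal M|\ge D|T|/r$.

We first bound $|T|$. Form a random set $\Sigma$ by taking each step outside $H$ independently with probability $\delta$. Give $(Y,Z)\in\mathcal M$ weight $\delta^{-|Y|}$ if $Y\subseteq\Sigma$, and weight $0$ otherwise. Each weight has mean $1$ and variance at most $\delta^{-r}$. For a step $z$, let $\mu_z$ be the total weight of the members with $z\in Z$. By (a), these members have disjoint sets $Y$, so their weights are independent. Together with (b) this gives
\[
\mathbb E\mu_z\le D\qquad\text{and}\qquad \mathbb E|\mu_z-\mathbb E\mu_z|\le\sqrt{D\delta^{-r}}\le\delta D.
\]
If $Y\subseteq\Sigma$ and $Z\cap\Sigma=\emptyset$, then $\Pi[H\cup\Sigma]$ violates the constraint behind $(Y,Z)$. Hence $F^*=\Sigma\cup F(H\cup\Sigma)$ meets $Z$ for every member of positive weight. The total weight is therefore at most
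\[
\sum_{z\in F^*}\mu_z\le D|F^*|+\sum_z|\mu_z-\mathbb E\mu_z|.
\]
Taking expectations, we get $|\mathcal M|\le D(\delta k+2\alpha(|H|+\delta k))+\delta Dk$. Thus $|T|\le2r\alpha(|H|+\delta k)+2r\delta k$.

Now join $y$ to $z$ whenever $(y,z)\in Y\times Z$ for some $(Y,Z)\in\mathcal M$. By (b), this gives at most $rDk$ edges. So the set $T'$ of steps of degree more than $2rD/\delta$ has size at most $\delta k$. Obtain $G$ by deleting the edges incident with $T'$, and put $H'=H\cup F(H)\cup T\cup T'$. The stated bounds on $|H'|$ and on the degree follow.

Finally, let $(Y,Z)$ be a violation arising from a scope $X$ with $X\cap H'=X\cap H$. Since $F(H)$ misses $X\setminus H$, we have $Y\ne\emptyset$. Since $Z$ misses $T$, the maximality of $\mathcal M$ implies that $Y\times Z$ meets $Y'\times Z'$ for some $(Y',Z')\in\mathcal M$. Since $Y\cup Z$ misses $T'$, the corresponding edge between $Y$ and $Z$ is present in $G$. Hence $Y$ is not a union of components.
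\end{proof}

We cannot afford to guess $G$ itself. Instead, we divide the steps into $q$ groups and guess only which groups are near each step. Put
\[
\delta=(6r\alpha)^{-r-2},\qquad \Delta=4r(r+1)\delta^{-r-3},\qquad \Lambda=(\Delta+1)^r=O(\alpha^{r(r+2)(r+3)}).
\]
A \emph{layout} consists of sets of steps $\emptyset=H_0\subseteq\dots\subseteq H_{r+1}$ and, for each step $s$, sets $I_0(s)\subseteq\dots\subseteq I_r(s)\subseteq[q]$ with $|I_0(s)|=1$. For $a\in[q]$ we write $S_a=\{s: a\in I_0(s)\}$ and $V_a=\{s:a\in I_r(s)\}$. We require
\[
|H_{r+1}|\le k/\alpha,\qquad |I_r(s)|\le\Lambda\ \text{ for all }s,\qquad |V_a|\le2\Lambda k/q\ \text{ for all }a.
\]
Two steps $s,s'$ are \emph{near} if $I_j(s)\subseteq I_{j+1}(s')$ and $I_j(s')\subseteq I_{j+1}(s)$ for all $j<r$.

Consider a constraint with scope $X$. As $|X|\le r$, there is a least $i\in\{0,\dots,r\}$ with $X\cap H_i=X\cap H_{i+1}$. We call $X_0=X\cap H_i$ the \emph{core} of the constraint. Its \emph{clusters} are the components of the nearness graph on $X\setminus X_0$. Following a path inside a cluster, we see that
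\begin{equation}\label{eq:cluster}
\text{a cluster that meets $S_a$ is contained in $V_a$.}
\end{equation}
The layout \emph{fits} $\Pi$ if every block of $\Pi$ lies within one set $S_a$, and every constraint is satisfied by $\Pi[X_0\cup Y]$ for every union $Y$ of its clusters, including the empty one.

\begin{lemma}\label{lem:layout}
In an instance with at most $k$ steps, every stable valid pattern $\Pi$ with no block of size more than $k/q$ has a fitting layout.
\end{lemma}
\begin{proof}
For $i=0,\dots,r$, apply Lemma~\ref{lem:sparse} to $H_i$ to obtain $H_{i+1}$ and a graph $G_i$. By induction, $|H_i|+\delta k\le(6r\alpha)^i\delta k$, so $|H_{r+1}|\le k/\alpha$. The union $G$ of the graphs $G_i$ has maximum degree at most $\Delta$.

Distribute the blocks of $\Pi$ among sets $S_1,\dots,S_q$, always adding the next block to a currently smallest set. Then $|S_a|\le2k/q$. Let $I_j(s)$ be the set of those $a$ for which $S_a$ has a step at distance at most $j$ from $s$ in $G$. A ball of radius $r$ in $G$ has at most $\Lambda$ steps, so this is a layout. Steps adjacent in $G$ are near. Hence the clusters of a constraint with core $X\cap H_i$ are unions of components of the subgraph of $G_i$ induced by $X\setminus H_i$. By Lemma~\ref{lem:sparse}, the layout fits $\Pi$.
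\end{proof}

It remains to put the pieces together.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be a finite attributable language of arity at most $r$, and let $\varepsilon=1/(8r(r+2)(r+3))$. Then WSP($\Gamma$) can be solved deterministically in time $O^*(2^{O(k(\log k)^{1-\varepsilon})})$. This remains true if the instance also contains regular constraints of any arity whose eligible blocks can be recognized in polynomial time.
\end{theorem}
\begin{proof}
We may assume that $k$ is large. Put $\alpha=(\log k)^\varepsilon$ and $q=\lceil2^{\sqrt{\log k}}\rceil$, so that $\Lambda=O((\log k)^{1/8})$. The preceding lemmas are applied to the constraints over $\Gamma$ only. We try all combinations of the following objects:
\begin{itemize}
\item a partition $P$ from Lemma~\ref{lem:contract}, after which we work in $W/P$;
\item a layout;
\item a colouring $\chi\colon U\to[k]$ from a family in which every set of at most $k$ users is coloured injectively by some member (such a family can be constructed in time $O^*(2^{O(k)})$~\cite{NSS});
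\item a division of the colours into possibly empty sets $C_1,\dots,C_q$;
\item for every $a$, a colour from $C_a$ for each step in $H_{r+1}\cap S_a$.
\end{itemize}
The number of combinations is $O^*(2^{O(k\Lambda\log q+(k\log k)/\alpha)})$, which is within the claimed bound.

For each combination we form a CSP with a variable $\phi(s)$ for every step $s$. The domain of $\phi(s)$ is $C_a$ for $s\in S_a$, except that a step of $H_{r+1}$ may take only its guessed colour. Let $\Phi$ denote the pattern of $\phi$. For each $a\in[q]$ there is one CSP constraint, with scope $V_a\cup H_{r+1}$, which requires the following.
\begin{itemize}
\item[(i)] For every colour $\ell\in C_a$ that $\phi$ uses, some user of colour $\ell$ is authorized for all of $\phi^{-1}(\ell)$. Moreover, the original steps in $\phi^{-1}(\ell)$ meet the scope of each additional regular constraint in an eligible block or not at all.
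\item[(ii)] Every constraint over $\Gamma$ is satisfied by $\Phi[X_0\cup Y]$, where $X_0$ is its core and $Y$ is any union, possibly empty, of those of its clusters that meet $S_a$.
\end{itemize}
By \eqref{eq:cluster}, these conditions depend only on the stated scope. They can be checked in polynomial time. We accept if one of the CSPs has a solution.

Suppose that $\pi$ is a valid plan with pattern $\Pi$. Take $P$ from Lemma~\ref{lem:contract}, a layout fitting $\Pi/P$ from Lemma~\ref{lem:layout}, and a colouring $\chi$ that is injective on the users of $\pi$. Then $\phi=\chi\circ\pi$ has pattern $\Pi/P$, and it is a solution for a suitable choice of the last two objects.

Conversely, let $\phi$ be a solution. Users of different colours are different, so by (i) there is an authorized plan with pattern $\Phi$ that satisfies the additional regular constraints. Suppose that $\Phi$ violates a constraint over $\Gamma$, with scope $X$ and core $X_0$. Choose an inclusion-minimal family of its clusters $E_1,\dots,E_t$ such that the restriction $Q$ of $\Phi[X_0\cup E_1\cup\dots\cup E_t]$ to $X$ is ineligible. By (ii), we have $t\ge2$. By minimality, $Q[X\setminus\bigcup_{j\in J}E_j]$ is eligible for every nonempty $J\subseteq[t]$. As $\Gamma$ is attributable, some block of $Q$ meets all the sets $E_j$. The steps of this block have the same colour, so they lie in one set $S_a$. Thus every $E_j$ meets $S_a$, contradicting (ii). Hence the plan is valid.

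Each CSP has $q$ constraints of width at most $\omega=2\Lambda k(\log k)/q$, as variables with a single value contribute nothing to the width. We count its solutions by Theorem~\ref{thm:csp}, working modulo a power of two that exceeds $k^k$. The bound in that theorem is increasing in $L$, and $L\le q\omega$. So the number of operations is $2^{O(q\omega/\sqrt{\log q})}=2^{O(k(\log k)^{7/8})}$, and each takes polynomial time.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We begin with the structure of languages that are not attributable. Call partitions $Q_1,Q_2\ge P$ \emph{independent over $P$} if no block of $P$ is enlarged in both of them. Consider the following condition.
\begin{itemize}
\item[$(\star)$] For every constraint over $\Gamma$, if $P,Q_1,Q_2$ are eligible and $Q_1,Q_2$ are independent over $P$, then $Q_1\vee Q_2$ is eligible.
\end{itemize}
This holds if and only if there is no obstruction of order two. Indeed, such an obstruction gives the counterexample $P=Q[X\setminus(E_1\cup E_2)]$, $Q_1=Q[X\setminus E_2]$, $Q_2=Q[X\setminus E_1]$. Conversely, given a counterexample, contract the blocks of $P$, put $Q=Q_1\vee Q_2$, and let $E_j$ be the union of the non-singleton blocks of $Q_j$.

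\begin{lemma}\label{lem:eight}
If $r\le8$ and $\Gamma$ is not attributable, then there is an obstruction of order two.
\end{lemma}
\begin{proof}
Suppose that $(\star)$ holds, and take an obstruction of least order $t\ge3$. By minimality, for each $j$ some block of $Q$ meets all the sets $E_i$ with $i\ne j$. These $t$ blocks are distinct, so $t(t-1)\le8$ and $t=3$.

At most two blocks have three or more steps, and each block meets at most two of the sets $E_j$. So we may assume that every block meeting both $E_1$ and $E_2$ has exactly two steps. Call these blocks \emph{links}. For $J\subsetneq[3]$, the partition $Q_J=Q[X\setminus\bigcup_{j\notin J}E_j]$ is eligible. The links are split in $Q_J$ unless $J=\{1,2\}$. Hence $Q_{\{1\}},Q_{\{2\}}$ are independent over $Q_\emptyset$, and $Q_{\{1,3\}},Q_{\{2,3\}}$ are independent over $Q_{\{3\}}$. By $(\star)$, both $K=Q_{\{1\}}\vee Q_{\{2\}}$ and $K'=Q_{\{1,3\}}\vee Q_{\{2,3\}}$ are eligible.

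Now $K$ is $Q_{\{1,2\}}$ with the links split, and $K'$ is $Q$ with the links split. So $Q_{\{1,2\}}$ and $K'$ are independent over $K$, and their join is the ineligible partition $Q$. This contradicts $(\star)$.
\end{proof}

The bound eight is sharp. Take three blocks of three steps each, and let $E_j$ contain one step from each block other than the $j$th, the sets $E_j$ being disjoint. Declare exactly the seven partitions $Q_J$ with $J\subsetneq[3]$ eligible. This is an obstruction of order three. Condition $(\star)$ holds, as any two eligible proper coarsenings of some $Q_J$ enlarge a common block.

\begin{lemma}\label{lem:normal}
Let $\Gamma$ be a language that is not attributable.
\begin{itemize}
\item[(a)] If $(\star)$ fails, then it has a counterexample in which $P$ is discrete and, for $j=1,2$, no eligible partition lies strictly between $P$ and $Q_j$.
\item[(b)] If $(\star)$ holds, then some constraint over $\Gamma$ has the following properties. The discrete partition is eligible. There is an eligible partition $K$ with distinct non-singleton blocks $B_0,B_1$. The only eligible refinement of $K$ that joins two steps of $B_0$ is $K$ itself.
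\end{itemize}
\end{lemma}
\begin{proof}
(a) Choose a counterexample minimizing $|P|-|Q_1\vee Q_2|$ and contract the blocks of $P$. Suppose that $P<P'<Q_1$ with $P'$ eligible. By minimality, $P'\vee Q_2$ is eligible. But then $P',Q_1,P'\vee Q_2$ form a smaller counterexample. The argument for $Q_2$ is symmetric.

(b) If $B$ is a union of blocks of $P$, let $P+B$ be the result of merging them. Call $(P,K,B)$ \emph{dependent} if $P\le K$ are eligible, $B$ is a block of $K$, and $P+B$ is ineligible.

To find such a triple, take an obstruction and put $P=Q[X\setminus\bigcup_jE_j]$. If $P+B$ were eligible for all blocks $B$ of $Q$, repeated use of $(\star)$ would make $Q$ eligible. So some $P+B$ is ineligible. This $B$ misses some $E_j$, and $(P,Q[X\setminus E_j],B)$ is dependent.

Choose a dependent triple $(P,K,B_0)$ minimizing $|P|-|K|$ and contract the blocks of $P$. As $P+B_0$ differs from both $P$ and $K$, the block $B_0$ is not a singleton and $K$ has another non-singleton block $B_1$. Let $K'\le K$ be eligible with a non-singleton block $B\subseteq B_0$. If $P+B$ were eligible, then $(P+B,K,B_0)$ would be a smaller dependent triple. So $(P,K',B)$ is dependent, and $K'=K$ by minimality.
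\end{proof}

Fix an instance of \textsc{$t$-Grid CSP} with $h$ large. \emph{Class $j$} consists of the variables parallel to the $j$th axis. A \emph{choice} is a pair $e=(x,v)$ of a variable and a value, and it is \emph{selected} by an assignment that gives $x$ the value $v$. There are $Nd$ choices and we may use only $O(N)$ steps, so choices have to share steps. To this end, take a prime $p$ with $8r^2d\le p\le16r^2d$. Pick independent uniform shifts $\sigma(x)\in\F_p$ and put $w(x,v)=v+\sigma(x)$. A step is \emph{fixed} if it has just one authorized user. An \emph{idle} user of a step is a new user authorized for that step alone.

\begin{lemma}\label{lem:select}
Let $K$ be a partition of a set of at most $r$ positions, with distinct positions $a_0,a_1$ in a common block. For any class of variables, one can construct in polynomial time $O(N)$ steps with authorization lists and, for each choice $e$ of the class, a tuple $\beta(e)$ of distinct steps indexed by the positions, such that the following hold.
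\begin{itemize}
\item[(a)] In every authorized plan, the pattern on each $\beta(e)$ refines $K$. Moreover, each variable $x$ has a value $v$ for which positions $a_0$ and $a_1$ of $\beta(x,v)$ have the same user.
\item[(b)] Suppose that the tuples of the choices selected by an assignment are pairwise disjoint. Then there is an authorized plan whose pattern on $\beta(e)$ is $K$ if $e$ is selected, and discrete otherwise.
\item[(c)] Fix an assignment, a variable $x$, and the shifts of some other variables. At most $rd$ values of $\sigma(x)$ make the selected tuple of $x$ meet the selected tuple of one of those variables.
\end{itemize}
\end{lemma}
\begin{proof}
Split the class into $O(N/d)$ \emph{bundles} of at most $d$ variables, and give the variables of each bundle distinct numbers $i(x)\in\F_p$. Give the positions $a\ne a_0$ distinct slopes $\lambda_a\in\F_p$, with $\lambda_{a_1}=0$. Create a step $y_x$ for each variable, and a step $(a,\gamma,z)$ for each position $a\ne a_0$, bundle $\gamma$ and $z\in\F_p$. For $e=(x,v)$ with $x\in\gamma$, define
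\[
\beta(e)_{a_0}=y_x,\qquad \beta(e)_a=(a,\gamma,w(e)+\lambda_ai(x))\quad(a\ne a_0).
\]
Distinct tuples share at most one step. Statement (c) holds because each position and each other variable of the bundle exclude at most one value of $\sigma(x)$.

There is a user $\langle B,\gamma,z\rangle$ for each block $B$ of $K$, bundle $\gamma$ and $z\in\F_p$. Let $B_0$ be the block containing $a_0$ and $a_1$. The step $(a_1,\gamma,z)$ is fixed to $\langle B_0,\gamma,z\rangle$. The list of $y_x$, for $x\in\gamma$, consists of the users $\langle B_0,\gamma,w(x,v)\rangle$ with $v\in[d]$. The list of any other step $(a,\gamma,z)$, where $a\in B$, consists of all users $\langle B,\gamma,z'\rangle$ and an idle user. This gives (a).

For (b), take each selected $e$, with bundle $\gamma$, and assign $\beta(e)_a$ to $\langle B,\gamma,w(e)\rangle$, where $a\in B$. Give every remaining step to its fixed or idle user. The selected choices of a bundle have distinct values $w(e)$, since their tuples differ in position $a_1$. Hence two steps have the same user only if they lie in a common selected tuple. No other tuple contains both of them.
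\end{proof}

We now give the reduction.

\begin{lemma}\label{lem:reduce}
Let $t$ be the least order of an obstruction of a constraint over $\Gamma$. There is a randomized polynomial-time reduction from \textsc{$t$-Grid CSP} with $N$ variables to WSP($\Gamma$) with $\Theta(N)$ steps. It always maps no-instances to no-instances, and it maps a yes-instance to a yes-instance with probability at least $2^{-N}$.
\end{lemma}
\begin{proof}
\emph{Case $t=2$.} Take a constraint $c$ and partitions $Q_1,Q_2$ from Lemma~\ref{lem:normal}(a), and view the scope of $c$ as a set of positions. Let $X_j$ be the union of the non-singleton blocks of $Q_j$; these two sets are disjoint. For $j=1,2$, apply Lemma~\ref{lem:select} to class $j$ and the restriction of $Q_j$ to $X_j$, with separate steps and users for the two classes. For every position, also create a \emph{neutral} step, fixed to a user of its own.

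For each choice $e$ of class $j$, apply $c$ with $\beta(e)$ on $X_j$ and neutral steps elsewhere. For each forbidden pair of choices $e_1,e_2$, apply $c$ with $\beta(e_1)$ on $X_1$, with $\beta(e_2)$ on $X_2$, and with neutral steps elsewhere.

Consider a valid plan. By Lemmas~\ref{lem:select}(a) and~\ref{lem:normal}(a), every variable of class $j$ has a choice whose tuple has the same pattern as $Q_j$ on $X_j$. No two of these choices form a forbidden pair, as $Q_1\vee Q_2$ is ineligible. So they form a solution.

Conversely, fix a solution and reveal the shifts one at a time. By Lemma~\ref{lem:select}(c), the selected tuples are pairwise disjoint with probability at least $2^{-N}$. In that event, the plan of Lemma~\ref{lem:select}(b) induces the discrete partition, $Q_1$ or $Q_2$ on every scope, and so it is valid.

\emph{Case $t\ge3$.} Now $(\star)$ holds. Let $c$ be a constraint with an obstruction $Q,E_1,\dots,E_t$. Let $c'$, $K$, $B_0$ and $B_1$ be as in Lemma~\ref{lem:normal}(b), and pick distinct $a_0,a_1\in B_0$ and distinct $b_0,b_1\in B_1$. Apply Lemma~\ref{lem:select} separately to each class, with the partition $K\setminus\{B_1\}$.

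For each block $B$ of $Q$, choose an index $j(B)$ with $B\cap E_{j(B)}=\emptyset$. Create users $\langle B,u\rangle$ for $u\in[h]$, each with a step $f_{B,u}$ fixed to it. If $B$ meets $E_j$, then $j(B)\ne j$. So every variable $x$ of class $j$ has a well-defined $j(B)$th coordinate, which we denote by $u_B(x)$.

Take a prime $p_0$ with $d<p_0\le2d$, and identify $[h]$ with a subset of the affine plane $\F_{p_0}^2$. A \emph{type} is a pair $\tau=(a,b)$ with $a\in E_1\cup\dots\cup E_t$ and $b\in B_1\setminus\{b_0\}$. Give the at most $r^2$ types distinct directions in the plane. Let $\tau=(a,b)$ with $a\in B\cap E_j$. Two variables of class $j$ belong to the same \emph{$\tau$-bundle} if they agree in all coordinates other than $j$ and $j(B)$, and their points $u_B(\cdot)$ lie on a common line in the direction of $\tau$. There are at most $h^{t-2}p_0$ such bundles, each with at most $p_0$ variables.

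For each $\tau$-bundle $\gamma$ and each $z\in\F_p$, create a \emph{marker} step $(\tau,\gamma,z)$. Its list consists of the users $\langle B,u_B(x)\rangle$ with $x\in\gamma$ and an idle user. For $e=(x,v)$ with $x\in\gamma$, write $m_\tau(e)=(\tau,\gamma,w(e))$. As $p_0p=O(h)$, there are $O(N)$ markers. We impose two kinds of constraints.
\begin{itemize}
\item[(i)] For each choice $e=(x,v)$ of class $j$, each block $B$ of $Q$ and each $a\in B\cap E_j$, apply $c'$ as follows. Put $\beta(e)$ on the positions outside $B_1$, put $f_{B,u_B(x)}$ on $b_0$, and put $m_{(a,b)}(e)$ on each other $b\in B_1$.
\item[(ii)] For each grid point $(u_1,\dots,u_t)$ and each tuple of choices $e_1,\dots,e_t$ forbidden there, apply $c$ as follows. Put $m_{(a,b_1)}(e_j)$ on each $a\in E_j$, and put $f_{B,u_{j(B)}}$ on the remaining positions of each block $B$.
\end{itemize}

Consider a valid plan, and for each variable take the choice $e=(x,v)$ given by Lemma~\ref{lem:select}(a). On each constraint (i) of $e$, the pattern refines $K$ and joins $a_0$ with $a_1$, so it equals $K$. Hence $m_{(a,b_1)}(e)$ is performed by $\langle B,u_B(x)\rangle$. If these choices included a forbidden tuple, its constraint (ii) would have the ineligible pattern $Q$. So they form a solution.

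Conversely, fix a solution and reveal the shifts one at a time. For each variable, at most $rd+r^2p_0\le p/2$ shifts make its selected choice share a step, either in its tuple or as a marker, with an earlier selected choice. So with probability at least $2^{-N}$ no step is shared. In that event, use the plans of Lemma~\ref{lem:select}(b). Assign each marker $m_\tau(x,v)$ of a selected choice to the corresponding user $\langle B,u_B(x)\rangle$, and give all other markers to their idle users.

A variable $x$ is determined by its $\tau$-bundle and the point $u_B(x)$, and then $v$ is determined by $w(x,v)$. Therefore $m_\tau(x,v)$ is performed by $\langle B,u_B(x)\rangle$ if and only if $(x,v)$ is selected. Within one scope, the markers belonging to the same block $B$ have distinct types, and their lists lie on lines in distinct directions through one common point. They can therefore have the same user only at that point. It follows that, in every scope, a marker that was put there for an unselected choice is a singleton of the pattern.

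Thus a constraint (i) has pattern $K$ if $e$ is selected, and the discrete pattern otherwise. A constraint (ii), with $X$ the set of positions of $c$, has pattern $Q[X\setminus\bigcup_{j\in J}E_j]$, where $J$ is the nonempty set of indices of the unselected choices $e_j$. All these patterns are eligible, so the plan is valid.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Gamma$ be a finite language that is not attributable, and let $t$ be the least order of an obstruction. If WSP($\Gamma$) can be solved in time $O^*(2^{o(k\log k)})$, then \textsc{$t$-Grid CSP} has a randomized algorithm with one-sided error and running time $2^{o(N\log N)}$. If moreover $t=2$, which is always the case for $r\le8$, then $k\times k$ \textsc{Clique} has such an algorithm with running time $2^{o(k\log k)}$.
\end{theorem}
\begin{proof}
Run the reduction of Lemma~\ref{lem:reduce} independently $2^{N+1}$ times, and solve the resulting instances. A no-instance is never accepted, and a yes-instance is accepted with probability at least $1-\mathrm e^{-2}$. The last statement follows from Lemma~\ref{lem:eight} and the fact that \textsc{2-Grid CSP} contains $k\times k$ \textsc{Clique}.
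\end{proof}

Finally, we show that an attributable language can already encode 3-SAT with $\Theta(k\log k)$ clauses. In particular, Theorem~\ref{thm:upper} could not have been proved without refuting the randomized ETH. We pack logarithmically many vertices into one variable, as in~\cite{LMS,CFG}.

\begin{proposition}\label{prop:sat}
If the WSP with only conditional binding of duty constraints can be solved in time $O^*(2^{o(k\sqrt{\log k})})$, then 3-SAT with $m$ clauses can be solved in randomized time $2^{o(m/\sqrt{\log m})}$.
\end{proposition}
\begin{proof}
By the reductions in~\cite{GJS}, it suffices to decide 3-colourability of a graph with $M=O(m)$ vertices and maximum degree four. Put $g=\lceil M^{1/5}\rceil$ and divide the vertices evenly into sets $V_u$ indexed by the points $u\in[g]^2$. A \emph{word} is a set of at most $\lfloor\log_3g\rfloor$ vertices, and we number its colourings by elements of $[g]$.

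Split each $V_u$ into as few \emph{home words} as possible; these are \emph{present} at $u$. For each ordered pair $(u,u')$, possibly with $u=u'$, split the vertices of $V_u$ that have a neighbour in $V_{u'}$ into as few \emph{transfer words} as possible; these are present at $u$ and $u'$. At most $b=O(M/(g^2\log M))$ words are present at any point, and at each point we number them by distinct elements of $[b]$. Colourings of two words \emph{clash} if they disagree on a vertex or give the same colour to the two ends of an edge. The graph is 3-colourable if and only if the words can be coloured so that no home word clashes with a transfer word present at the same point.

The points $u$ and the values $v\in[g]$ are users, with fixed steps $f_u$ and $f_v$. Each word $x$ has a step $y_x$ whose list is the set of its colourings. For each row or column $\rho$ of $[g]^2$, each $i\in[b]$ and each $z\in\mathbb Z_{2g}$, create a marker $(\rho,i,z)$ whose list consists of the points of $\rho$ and an idle user. In total there are $k=O(M/\log M)$ steps.

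Let $x$ be the $i$th word at $u$. Choose a random shift $\sigma(x,u)\in\mathbb Z_{2g}$ and put $m(x,u,v)=(\rho,i,v+\sigma(x,u))$. Here $\rho$ is the row of $u$ if $x$ is a home word, and the column of $u$ otherwise. For every colouring $v$ of $x$, impose
\[
y_x=f_v\ \Rightarrow\ m(x,u,v)=f_u .
\]
For clashing colourings $v,v'$ of a home word $x$ and a transfer word $x'$ present at $u$, impose $m(x,u,v)\ne m(x',u,v')$. This is a conditional binding whose conclusion equates two steps fixed to different users.

In a valid plan, the steps $y_x$ give colourings without clashes. Conversely, fix such colourings. Each marker that they require competes with at most $g-1$ others, so the required markers are distinct with probability at least $2^{-g^2b}=2^{-O(k)}$. In that event, assign them as required and leave the other markers idle. A row and a column meet in a single point, and a marker assigned to $u$ determines its word and colouring. Hence all disequalities hold and the plan is valid.

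Repeating the reduction $2^{O(k)}$ times gives total running time $2^{o(k\sqrt{\log k})}=2^{o(m/\sqrt{\log m})}$.
\end{proof}

\end{document}
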